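# Nothing to Burn: Playerwise PAC Equilibria that Clear Large Markets under Sparse Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A PAC equilibrium of a Fisher market with indivisible goods is easy to obtain if goods may be *burnt*, that is, priced out of everyone's reach. We give conditions under which large markets need no burning. Take sufficiently many players $n$, with arbitrary monotone valuations and distinct budgets, and any number $k$ of goods in unit supply. Let bundles be drawn from a product distribution that includes each good with probability at most $n^{-0.99}$. We prove that there are item prices and an allocation of *all* the goods such that each player, taken individually, can afford and prefers a random bundle with probability at most $5n^{-0.01}$. The bound does not depend on $k$, and neither budgets nor supplies are perturbed.

Such an outcome can be learned from polynomially many samples and value queries, using a fixed-point step for which we claim no running time. We also show that existence fails for general distributions, and that samples without queries do not suffice.

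## 1 Introduction

Can prices clear a market of indivisible goods if we only ask them to be probably right? Exact equilibria can fail to exist on an open set of budgets (Babaioff, Nisan, & Talgam-Cohen, 2019; Segal-Halevi, 2017). Jha and Zick (2020) proposed a statistical relaxation, the *PAC equilibrium*, in which a random bundle is unlikely to be both affordable and better than a player's own.

Viswanathan, Lev, Patel, and Zick (2020) learn such outcomes from samples. For additive and submodular valuations their algorithms burn goods, and their experiments identify burning as the main source of lost welfare. Burning also makes the relaxation trivial to satisfy, since nobody is tempted when nothing is affordable. This leaves a basic question: can the relaxation be met when every good must be sold?

The classical remedy for nonconvex preferences is a large population (Starr, 1969). Its error grows with the number of goods, so it says little when goods are unique and outnumber the players. We show that the PAC relaxation can remove this dependence altogether. Our contributions are as follows.

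- For sufficiently many players, arbitrary monotone valuations, distinct budgets, and product distributions with inclusion probabilities at most $n^{-0.99}$, some outcome sells every good and gives every player loss at most $5n^{-0.01}$. Its prices are computed from samples, except that some are later marked down to zero. Its allocation is computed with value queries.
- Two ingredients of this result are necessary. Without the product structure, every market-clearing outcome may leave some player with loss close to $1$. Without queries, polynomially many samples leave a constant expected loss, even where the first result guarantees a good outcome.

We bound the loss of *each* player. Viswanathan et al. bound the probability that *some* player is tempted, which is a stronger requirement, and we do not obtain it. Our threshold on $n$ is a very large absolute constant. We make no claim about their efficiency ratio.

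The proof sells the goods one at a time. Each player bids according to a private random process that, run alone, almost surely ends in one of her best affordable bundles. Prices balance these bids on average. When a good is oversubscribed, all bids on it are scaled down. There may be very many such corrections, but we show that together they change the likelihood of each player's history by a factor close to $1$.

#### Paper Structure

Section 3 states the main theorem and the algorithm. Section 4 constructs the bidding process of one player, Section 5 runs these processes together, and Section 6 learns the prices. Section 7 contains the lower bounds.

### 1.1 Related Work

Existence theorems for general preferences usually relax supply. Budish (2011) perturbs budgets and allows a clearing error that grows with the number of goods. Jha and Zick (2020, Theorem 3.4) use his theorem to obtain outcomes consistent with the samples. These may over-allocate goods and have Euclidean clearing error up to $k/2$. Nguyen, Teytelboym, and Vardi (2025) use random budgets and exceed each capacity by at most the largest bundle size minus one. Our fixed point borrows from this line of work the idea of smoothing the budget constraint. For additive valuations, Barman and Krishnamurthy (2019) clear the market exactly, but change budgets by up to the price of a good. Viswanathan et al. (2020) avoid burning for unit-demand and single-minded players, under arbitrary distributions.

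Quantile shares (Babichenko, Feldman, Holzman, & Narayan, 2024; Jain, Mizgerd, & Ravichandran, 2026) also compare a player's bundle to a random one, but involve no prices.

The closest combinatorial results show that a set family without a large matching has a simple obstruction, once a small part of the family is discarded. Lifshitz (2018) treats a fixed number of sets, below the critical density. Cao, Liu, and Zhang (2026) obtain approximate fractional covers for sets of fixed size. Two recent preprints (arXiv:2612.23446 and arXiv:2612.23585) do so for shifted uniform families. Shifting changes the family, so it cannot be applied to given valuations. We also need bundles to be affordable and all goods to be sold.

Dimension-free convexity up to small measure is the theme of Talagrand (1995), although we use no result from there. Our bidding process is a truncated Doob $h$-transform.

## 2 Model and Preliminaries

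There are players $N=\{1,\dots,n\}$ and goods $G=\{1,\dots,k\}$. Budgets satisfy $b_1>\dots>b_n>0$. Valuations $v_i:2^G\to\mathbb R_{\ge0}$ are monotone under inclusion. For prices $p\in\mathbb R_{\ge0}^k$, write $p(S)=\sum_{g\in S}p_g$.

An *outcome* $(\mathcal A,p)$ consists of disjoint bundles $A_1,\dots,A_n$ with $p(A_i)\le b_i$. It is *market-clearing* if $\bigcup_iA_i=G$. Given a distribution $\mathcal D$ over bundles, the loss of player $i$ is
$$L_i(\mathcal A,p)=\Pr_{S\sim\mathcal D}\big[p(S)\le b_i\text{ and }v_i(S)>v_i(A_i)\big].$$
An outcome is a *playerwise $\varepsilon$-PAC equilibrium* if $L_i\le\varepsilon$ for every $i$. These individual losses appear in Jha and Zick (2020, Section 3.2).

A *product distribution* includes each good $g$ independently, with *rate* $q_g$. A *sample* is a bundle $S\sim\mathcal D$ together with all the values $v_i(S)$. A *value query* returns $v_i(S)$ for a chosen $i$ and $S$.

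Market clearing gives $p(G)\le\sum_ib_i$, and hence a PAC form of the first welfare theorem. Suppose that random bundles $B_i$ have laws at most $C\cdot\mathcal D$ and are always strictly better than the $A_i$. In a playerwise $\varepsilon$-PAC equilibrium, $\mathbb E\,p(B_i)\ge(1-C\varepsilon)b_i$. So if the market clears, these bundles use some good at least $1-C\varepsilon$ times in expectation.

### 2.1 A Short Primer on the Probabilistic Tools

In Sections 3–6, asymptotic notation refers to $n\to\infty$. All implied constants are absolute, and in particular independent of $k$. Put $K=\lceil n^{1/100}\rceil$ and
$$\varepsilon=K^{-1},\quad \tau=K^{-5},\quad \sigma=K^{-6},\quad \theta=K^{-18},\quad \rho=K^{-20},$$
$$\lambda=\frac Kn,\qquad \kappa=\frac\lambda\rho=\frac{K^{21}}n,\qquad \zeta=\frac1{n^2k}.$$
Thus $1/n=O(K^{-100})$ and $\ln n=O(\ln K)$.

Let $\mathcal D$ have rates $q_g\in(0,\lambda]$. For $y\in\mathbb R^k$, define $\|y\|^2=\sum_gq_gy_g^2$. Let $\mathbf 1_g$ be the indicator of $g\in S$, and let $\partial_gF(S)=F(S\cup\{g\})-F(S\setminus\{g\})$. For $F:2^G\to\mathbb R$, put
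$$F^\circ_g=\operatorname{Cov}_{\mathcal D}(F,\mathbf 1_g)=q_g(1-q_g)\,\mathbb E_{\mathcal D}\,\partial_gF.$$
Bessel's inequality gives $\sum_g(F_g^\circ)^2/(q_g(1-q_g))\le\operatorname{Var}F$. Hence
$$\|F^\circ\|\le\lambda\sqrt{\operatorname{Var}_{\mathcal D}F}.\tag{1}$$

We also use the inequality of Freedman (1975). Suppose a martingale starts at $0$ and has increments at most $a$ in absolute value. The probability that it reaches absolute value $y$ while its conditional variances sum to at most $v$ is at most $2\exp\big(-y^2/(2v+2ay/3)\big)$.

## 3 Clearing Large Markets

**Theorem 3.1.** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, and let the number of goods $k$, the monotone valuations and the distinct budgets be arbitrary. Let $\mathcal D$ be a product distribution with all rates at most $n^{-0.99}$. Then a market-clearing playerwise $5n^{-0.01}$-PAC equilibrium exists.*

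*Moreover, Algorithm 1 finds one with probability $1-O(n^{-0.01})$, using $\mathrm{poly}(n,k)$ samples and value queries. It does not need to know $\mathcal D$.*

> **Algorithm 1: Learning a Market-Clearing Outcome**
>
> 1. Using samples only, find the prices $p$ of Lemma 6.2.
> 2. Give each player a target (Section 6.1) and the corresponding plan (Algorithm 2).
> 3. Run the plans together (Algorithm 3).
> 4. Give every unassigned good to player 1 and set its price to $0$. If there is a marginal player (Section 6.1), set the price of her most expensive good to $0$.

The theorem covers the rate $1/n$, at which a sample is one player's share of a random partition. For comparable budgets, larger common rates are easy to handle. This includes the uniform distribution on $2^G$.

**Corollary 3.2.** *Let $n$ be sufficiently large, let valuations be monotone, and let the distinct budgets satisfy $b_1\le2b_n$. If $\mathcal D$ includes every good independently with the same probability $q\in[0,1]$, then a market-clearing playerwise $5n^{-0.01}$-PAC equilibrium exists.*

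*Proof.* If $k<n$, let players $1,\dots,k$ in turn take a favorite remaining good, priced at their budget. No pair of goods is affordable, so this is an exact equilibrium.

If $k\ge n$ and $q>n^{-0.99}$, sell good $i$ to player $i$ at price $b_i$ and give the other goods away. An affordable bundle contains at most one of the first $n$ goods, which happens with probability $o(n^{-0.01})$. Theorem 3.1 covers the remaining case. ∎

## 4 Plans for a Single Player

A *plan* considers the goods in the order $1,\dots,k$. It specifies a *bid* $x_g\in[0,1)$ as a function of the goods taken before $g$. When the plan runs alone, it takes $g$ with probability $x_g$.

Fix a product distribution $\mathcal C$ with *base rates* $c_g\in(0,\lambda]$. Fix also a *target* $f:2^G\to[0,1]$ with $P=\mathbb E_{\mathcal C}f\ge\varepsilon/4$. We want a plan that ends with $f>0$. Conditioning on this event would achieve that, but could require bids equal to $1$. We keep bids small by means of a barrier that occasionally retreats.

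The *current value* is the conditional expectation of $f$ under $\mathcal C$, given the decisions so far. The *height* $h$ is the current value minus the barrier $\beta$. An *alarm* is any deterministic rule, depending on the decisions so far, that fires whenever $h<\rho$ and never fires when $h\ge2\rho$.

> **Algorithm 2: The Plan for Target $f$**
>
> Start with $\beta=\theta$. For $g=1,\dots,k$:
>
> 1. If the alarm fires and $\beta>0$, lower $\beta$ by $\theta/K$. If it fires when $\beta$ is already $0$, *give up* and bid the base rates from now on.
> 2. Let $P^1$ and $P^0$ be the current values that would result from taking and from not taking $g$. Put $h^1=(P^1-\beta)_+$ and $h^0=P^0-\beta$.
> 3. Bid $x_g=c_gh^1/\bar h$, where $\bar h=c_gh^1+(1-c_g)h^0$.

**Lemma 4.1.** *Let $\mu$ be the law of the bundle produced by Algorithm 2 running alone, and let $\Lambda=\mu/\mathcal C$ be its density. Then:*

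- **(a)** *Every bid is at most $\kappa$, and $\mu(f=0)\le n^{-3}$.*
- **(b)** $\Lambda\le(f+2\rho)/(P-\theta)\le5K$.
- **(c)** $\mathbb E_\mu|x_g-c_g|\le\frac2P\,c_g(1-c_g)\,\mathbb E_{\mathcal C}|\partial_gf|$.
- **(d)** *The quantity $H=\sum_g(\sqrt{x_g}-\sqrt{c_g})^2$ satisfies $\mathbb E_\mu e^{H/2}\le\sqrt{5K}$. Also, $\sum_g\mathbb E_\mu(x_g-c_g)^2\le4\kappa\ln(5K)$.*

*Proof.* Until the plan gives up, the height stays positive. Indeed, if it is positive before step 1, then $h\ge\rho$ after step 1, because $\theta/K\ge\rho$. Hence $h^0\ge h-\lambda>0$, and the good is taken only if $h^1>0$. Moreover $\bar h\ge h\ge\rho$, so $x_g\le\lambda/\rho=\kappa$. A run that never gives up ends with $f>\beta\ge0$.

Between alarms, $1/h$ is a supermartingale, since its next value has conditional expectation at most $1/\bar h\le1/h$. After the barrier is lowered we have $h\ge\theta/K$. So the conditional probability of another alarm is at most $2\rho K/\theta=2/K$. Giving up takes $K+1$ alarms, and so has probability at most $(2/K)^K\le n^{-3}$. This proves (a).

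Let $\Lambda_g$ be the likelihood ratio of the first $g$ decisions. A decision with new height $h'$ multiplies this ratio by $h'/\bar h\le h'/h$. Lowering the barrier only increases $h$. Therefore, until the plan gives up, the likelihood ratio is at most $h/(P-\theta)$. When the plan gives up we have $h<2\rho$, and the ratio then stays constant. This proves (b).

Before the plan gives up,
$$|x_g-c_g|=c_g(1-c_g)\frac{|h^1-h^0|}{\bar h}\le c_g(1-c_g)\frac{|P^1-P^0|}{h}.$$
Afterwards $x_g=c_g$. Multiply by $\Lambda_{g-1}\le h/(P-\theta)\le2h/P$ and take expectations under $\mathcal C$. Jensen's inequality then gives (c).

For (d), let
$$a_g=\sqrt{x_gc_g}+\sqrt{(1-x_g)(1-c_g)}\le\exp\big(-\tfrac12(\sqrt{x_g}-\sqrt{c_g})^2\big).$$
Under $\mu$, the process $\Lambda_g^{-1/2}\prod_{j\le g}a_j^{-1}$ is a martingale with mean $1$. Hence $\mathbb E_\mu[\Lambda^{-1/2}e^{H/2}]\le1$, and (b) gives the first claim. It follows that $\mathbb E_\mu H\le\ln(5K)$. Finally, $(x_g-c_g)^2\le4\kappa(\sqrt{x_g}-\sqrt{c_g})^2$. ∎

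## 5 Running the Plans Together

Suppose each player $i$ has a plan from Lemma 4.1, with target $f_i$, law $\mu_i$, bids $x_{i,g}$ and base rates $c_{i,g}\le q_g$. We also allow *idle* players, for whom $x_{i,g}=c_{i,g}=0$.

> **Algorithm 3: The Joint Run**
>
> For $g=1,\dots,k$:
>
> 1. Each player computes $x_{i,g}$ from the goods she has won. Put $X_g=\sum_ix_{i,g}$.
> 2. Give $g$ to player $i$ with probability $y_{i,g}=x_{i,g}/\max\{1,X_g\}$.
> 3. With the remaining probability $z_g=(1-X_g)_+$, leave $g$ unassigned.

Put $d_{i,g}=x_{i,g}-c_{i,g}$. The following quantities refer to the plans running alone:
$$\bar x_g=\sum_i\mathbb E_{\mu_i}x_{i,g},\qquad s_g=\sum_i\mathbb E_{\mu_i}|d_{i,g}|,\qquad V_g=\sum_i\mathbb E_{\mu_i}d_{i,g}^2.$$
The next lemma says that the plans can share the goods if their expected bids fit, with a small reserve $2\tau s_g$.

**Lemma 5.1.** *Suppose that $\bar x_g+2\tau s_g\le1+e_g$ for all $g$, where $0\le e_g\le\sigma/2$ and $\|e\|\le\sigma/2$. Then there are a stopping time $T\le k$ and random variables $Y_g\ge0$, with $\mathbb E\|Y\|^2\le\sigma^2$, such that:*

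- **(a)** *With probability $1-O(1/K)$, we have $T=k$ and $f_i(A_i)>0$ for every non-idle player.*
- **(b)** *For every $g\le T$, we have $z_g\le(1-\bar x_g)_++2\tau s_g+Y_g$.*

*Proof.* Write $y_{i,g}=(1-\omega_g)x_{i,g}$, so that $0\le\omega_g\le(X_g-1)_+$. Time $t$ is the moment after good $t$ has been handled.

**Step 1: likelihood weights.** Put $W_i(0)=1$. At good $g$, multiply $W_i$ by $x_{i,g}/y_{i,g}$ if $i$ wins, and by $(1-x_{i,g})/(1-y_{i,g})$ otherwise.

For $\varphi:2^G\to\mathbb R$, let $\varphi_{i,t}$ be the conditional expectation of $\varphi$ under $\mu_i$, given player $i$'s wins and losses up to time $t$. Averaging over the two outcomes for player $i$ shows that
$$W_i(t)\,\varphi_{i,t}\quad\text{is a martingale in the joint run.}\tag{2}$$

Let $T$ be the first time $t<k$ at which one of the following conditions fails, and let $T=k$ if there is none:

- (i) $|W_i(t)-1|\le\tau$ for all $i$;
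- (ii) $\omega_{t+1}\le\sigma$ and $\sum_{g\le t+1}q_g\omega_g^2\le\sigma^2$.

Both conditions are determined at time $t$. Up to time $T$, each increment of $W_i$ has absolute value at most $2\sigma$, and so $\frac12\le W_i\le2$.

Apply (2) to the indicator of a family $\mathcal E$ of bundles. It shows that
$$\Pr[\text{player $i$'s history up to time $T$ forces her bundle into }\mathcal E]\le2\mu_i(\mathcal E).\tag{3}$$

**Step 2: the weights stay near 1.** For $g\le T$, the increment of $W_i$ at good $g$ has conditional variance
$$\frac{W_i(g-1)^2\,x_{i,g}\,\omega_g^2}{(1-\omega_g)(1-y_{i,g})}\le2x_{i,g}\omega_g^2.$$
We have $x_{i,g}\le2q_g+2(\sqrt{x_{i,g}}-\sqrt{c_{i,g}})^2$. By (ii), these variances therefore sum to at most $4\sigma^2(1+H_i^T)$, where $H_i^T$ is the part of player $i$'s quantity $H$ accumulated up to time $T$.

By Lemma 4.1(d) and (3), we have $\Pr[H_i^T>8\ln n]\le2n^{-3}$. Outside this event, Freedman's inequality bounds the probability that $|W_i-1|$ exceeds $\tau$ by time $T$ by
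$$2\exp\left(-\frac{\tau^2}{O(\sigma^2\ln n+\sigma\tau)}\right)=e^{-\Omega(K)}.$$
A union bound shows that (i) holds at all times up to $T$ with probability $1-O(n^{-2})$.

**Step 3: weighted bids concentrate.** Fix a good $g$. Either take $\varphi^i=d_{i,g}$ for all $i$, or take $\varphi^i=|d_{i,g}|$ for all $i$. Define
$$Q_i(t)=W_i(t\wedge T)\,\varphi^i_{i,t\wedge T},\qquad M(t)=\sum_i\big(Q_i(t)-Q_i(0)\big).$$
By (2) these are martingales, and $|Q_i|\le2\kappa$.

Given the past, the next value of $Q_i$ depends only on whether $i$ wins the next good. Let $y_i$ be her probability of winning it. Let $a_i$ be the difference between the two possible values, with $a_i=0$ if $y_i=0$. Then $|a_i|\le4\kappa$ and
$$\Delta M=\sum_ia_i\big(\mathbf 1[i\text{ wins}]-y_i\big).$$
At most one player wins. Hence $|\Delta M|\le8\kappa$, and the conditional variances satisfy
$$\operatorname{Var}\Delta M\le\sum_iy_ia_i^2\le2\sum_i\operatorname{Var}\Delta Q_i.\tag{4}$$

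Using $W_i\le2$, Jensen's inequality and (2), we get $\mathbb EQ_i(k)^2\le2\,\mathbb E_{\mu_i}d_{i,g}^2$. So (4) gives
$$\mathbb EM(k)^2\le4V_g.\tag{5}$$
Since $|Q_i|\le2\kappa$, inequality (4) also shows that after any stopping time, the remaining change of $M$ has conditional second moment at most $8n\kappa^2$.

Put $y=\sigma/12$, so that $y\ge8\kappa$. To reach $3y$ in absolute value, $M$ must first reach $y$, at which point $|M|\le2y$. It must then move by $y$ again. Two applications of Kolmogorov's maximal inequality give
$$\Pr\big[\max_t|M(t)|\ge\sigma/4\big]\le\frac{4V_g}{y^2}\cdot\frac{8n\kappa^2}{y^2}.\tag{6}$$

Let $M_g$ and $M'_g$ be the martingales for the two choices of $\varphi^i$. Put $Y_g=\max_t|M_g(t)|+\max_t|M'_g(t)|$. By Lemma 4.1(d), $\sum_gV_g\le4n\kappa\ln(5K)$, whatever the number of goods. Summing (6) over $g$ gives
$$\Pr\big[\max_gY_g>\sigma/2\big]=O\big(n^2\kappa^3\sigma^{-4}\ln K\big)=O(K^{-13}\ln K).$$
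By (5) and Doob's $L^2$ inequality,
$$\mathbb E\|Y\|^2\le64\lambda\sum_gV_g=O(K^{-78}\ln K).$$
So with probability $1-O(1/K)$, both $\max_gY_g$ and $\|Y\|$ are at most $\sigma/2$.

**Step 4: removing the weights.** Suppose that $g-1\le T$ and that (i) holds at time $g-1$. At that time every $d_{i,g}$ is determined, and
$$\sum_iW_id_{i,g}=\sum_i\mathbb E_{\mu_i}d_{i,g}+M_g,$$
$$\Big|\sum_i(1-W_i)d_{i,g}\Big|\le2\tau\sum_iW_i|d_{i,g}|=2\tau(s_g+M'_g).$$
Therefore
$$|X_g-\bar x_g|\le2\tau s_g+Y_g.\tag{7}$$
This proves (b).

By the hypothesis of the lemma, (7) also gives $\omega_g\le e_g+Y_g$. So on the events of Steps 2 and 3, condition (ii) never fails either, and $T=k$. Finally, (3) and Lemma 4.1(a) give $\Pr[T=k,\ f_i(A_i)=0]\le2n^{-3}$ for each non-idle player. This proves (a). ∎

## 6 Learning the Prices

With $\mathrm{poly}(n,k)$ samples and failure probability $1/n$, we estimate each rate to within $\zeta/k$ by a number in $(0,\lambda]$. Replacing the rates by these estimates changes every probability by at most $\zeta$. From now on, $\mathcal D$ and $q$ denote the estimated distribution and its rates.

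Let $\hat{\mathbb E}$ and $\hat\Pr$ denote averages over further samples. Consider the events
$$\{v_i(S)\ge a,\ \ p(S)\le b,\ \ g\in S\},$$
for all $i,a,p,b,g$, where any of the three conditions may be omitted. There are $2^{O(k^2)}$ linear threshold functions on $k$ bits, so there are $n2^{O(k^2)}$ such events. By Hoeffding's inequality, $O((k^2+\ln n)/\zeta^2)$ samples estimate all their probabilities to within $O(\zeta)$, with failure probability $1/n$. We condition on this.

The same accuracy then holds for $u\psi$ and $u\psi\mathbf 1_g$, whenever $u$ is a nondecreasing function of $v_i(S)$, $\psi$ is a nonincreasing function of $p(S)$, and both take values in $[0,1]$. Indeed, such products are mixtures of indicators of the events above.

### 6.1 Targets

Choose $0<\eta\le1/k$ so that the intervals $[(1-\eta)b_i,(1+\eta)b_i]$ are disjoint. For prices $p$, define the following.

- The *entry budget* $b^*$ is the least number with $\hat\Pr[p(S)\le b^*]\ge2\varepsilon$.
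- The *activity* $\alpha_i$ is $1$ if $b^*\le b_i$, is $0$ if $b^*\ge(1+\eta)b_i$, and is linear in $b^*$ in between.
- The function $\psi_i(S)$ is $1$ if $p(S)\le(1-\eta)b_i$, is $0$ if $p(S)\ge b_i$, and is linear in $p(S)$ in between.
- The function $u_i$ selects the best affordable bundles. With $S'$ ranging over the samples,
$$u_i(S)=\Big(1-\tfrac1\varepsilon\,\hat{\mathbb E}\big[\psi_i(S')\,\mathbf 1[v_i(S')>v_i(S)]\big]\Big)_+.$$

All four are continuous in $p$. Let $u_i'$ be defined like $u_i$, with $\psi_i'=\mathbf 1[p(S)\le b_i]$ in place of $\psi_i$. Put $\hat P_i=\hat{\mathbb E}[u_i\psi_i]$ and $w_i=\hat\Pr[(1-\eta)b_i<p(S)\le b_i]$. We classify the players as follows.

| Type | Condition | Base rates | Target $f_i$ |
|---|---|---|---|
| regular | $\alpha_i=1$, $w_i\le\varepsilon$ | $q$ | $u_i\psi_i$ |
| exceptional | $\alpha_i=1$, $w_i>\varepsilon$ | $q$ | $u_i'\psi_i'$ |
| marginal | $0<\alpha_i<1$ | $\alpha_iq$ | $\mathbf 1[p(S)\le b^*]$ |
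| idle | $\alpha_i=0$ | $0$ | none |

Exceptional and marginal players are called *irregular*.

**Lemma 6.1.** *At any prices $p$:*

- **(a)** *At most one player is marginal, and at most $K$ are irregular.*
- **(b)** *Regular players have $\hat P_i\ge\varepsilon/2$. Every target has mean $P_i\ge\varepsilon/4$ under its base distribution.*
- **(c)** *For a regular or exceptional player, any bundle with $f_i>0$ is affordable and gives loss at most $2\varepsilon+O(\zeta)$. For a marginal or idle player, every bundle gives loss at most $2\varepsilon+O(\zeta)$.*

*Proof.* Since the intervals are disjoint, at most one player is marginal and $\sum_iw_i\le1$. This gives (a).

A regular player has $\hat{\mathbb E}\psi_i\ge2\varepsilon-w_i\ge\varepsilon$. List the samples in decreasing order of value, with weights proportional to $\psi_i$. Then $\hat P_i$ is at least a left Riemann sum of the decreasing function $(1-y/\varepsilon)_+$, so
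$$\hat P_i\ge\int_0^\varepsilon(1-y/\varepsilon)\,dy=\varepsilon/2.$$
The same argument applies to $u_i'\psi_i'$ for an exceptional player. The marginal target has empirical mean at least $2\varepsilon$, and lowering the rates only increases its mean. Sampling errors are $O(\zeta)$, so (b) follows.

For a regular player, $\psi_i(A)>0$ implies that $A$ is affordable. Also, $u_i(A)>0$ implies that her empirical loss is at most $\varepsilon+w_i$. For an exceptional player the corresponding bound is $\varepsilon$. Marginal and idle players have $b_i<b^*$, so they can afford less than a $2\varepsilon$ fraction of the samples. This proves (c). ∎

### 6.2 The Fixed Point

Define
$$F_i=\frac{u_i\psi_i+4\tau(u_i-\psi_i)}{\max\{\hat P_i,\varepsilon/2\}},$$
$$\Phi_g(p)=\sum_i\alpha_i\Big(q_g+\hat{\mathbb E}\big[F_i\cdot(\mathbf 1_g-q_g)\big]\Big)-1.$$
The first term of $F_i$ measures demand. The second will pay for the reserve required by Lemma 5.1. We have $|F_i|\le4K$. The *excess demand* $\Phi$ is continuous and depends on the valuations only through the samples.

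**Lemma 6.2.** *There are prices $p\in[0,b_1]^k$ such that $\Phi_g(p)\le0$ for all $g$, with equality whenever $p_g>0$.*

*Proof.* Suppose $p_g=b_1$. Then every $\psi_i$ vanishes on bundles containing $g$. For a regular player, the first term of $F_i$ therefore contributes exactly $-q_g$, which cancels her base rate. The second term contributes $O(\tau K\lambda)$. An irregular player contributes $O(K\lambda)$ in total. Thus
$$\Phi_g(p)\le-1+O(n\tau K\lambda+K^2\lambda)<0.$$
Apply Brouwer's theorem to the map $p\mapsto p+\Phi(p)$, with each coordinate clipped to $[0,b_1]$. At a fixed point, $\Phi_g>0$ would force $p_g=b_1$, which we have just excluded. Also, $\Phi_g<0$ forces $p_g=0$. ∎

Fix these prices, and give each non-idle player the plan of Lemma 4.1 for her target.

**Lemma 6.3.** *These plans satisfy the hypothesis of Lemma 5.1. Moreover,*
$$\mathbb E\sum_{g\le T:\ p_g>0}q_gz_g^2=O(K^{-6}).$$

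*Proof.* Define the reserve
$$r_g=4\tau\sum_{i\text{ regular}}\frac{(u_i-\psi_i)^\circ_g}{P_i}.$$
Under inclusion, $u_i$ is nondecreasing and $\psi_i$ is nonincreasing. Both take values in $[0,1]$, so $|\partial_g(u_i\psi_i)|\le\partial_g(u_i-\psi_i)$. Thus $r_g\ge0$, and Lemma 4.1(c) gives
$$2\tau s_g\le r_g+e''_g,\qquad\text{where }\ e''_g=\sum_{i\text{ irregular}}\mathbb E_{\mu_i}|d_{i,g}|.\tag{8}$$

By Lemma 4.1(a) and (d), each irregular player contributes to $e''$ a vector whose entries and norm are at most $\kappa$. So the entries and norm of $e''$ are at most $K\kappa=o(\sigma)$. By (1),
$$\|r\|=O(n\tau K\lambda)=O(K^{-3}).$$

Next we compare the plans with $\Phi$. For a regular player, $\mathbb E_{\mu_i}x_{i,g}=q_g+(\Lambda_i)^\circ_g$. Put $\Delta_i=\Lambda_i-f_i/P_i$. This function has mean $0$ under $\mathcal D$. By Lemma 4.1(b),
$$-O(K)\le\Delta_i\le O(\theta K^2)=O(K^{-16}).$$
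A mean-zero random variable in $[-a,b]$ has variance at most $ab$, so $\operatorname{Var}\Delta_i=O(K^{-15})$. Sum over the regular players, and use $n\lambda=K$ and (1):
$$\sum_i(\Delta_i)^\circ_g\le O(K^{-15})\ \text{ for every }g,\qquad\Big\|\sum_i\Delta_i^\circ\Big\|=O(K^{-6.5}).\tag{9}$$

There are three other differences between $\bar x_g+r_g$ and $1+\Phi_g$.

- *Sampling.* Replacing $\hat{\mathbb E}$ by $\mathbb E_{\mathcal D}$, and $\hat P_i$ by $P_i$ for regular players, changes each coordinate by $O(nK^2\zeta)$. The norm of this change is $O(K^2/n)$.
- *Irregular players in $\Phi$.* Their terms $\alpha_iF_i^\circ$ have total entries and norm $O(K^2\lambda)$.
- *Irregular players in $\bar x$.* Their deviations from the base rates are bounded by $e''$.

The base rates $\alpha_iq_g$ appear on both sides and cancel. Together with (9), this gives
$$\bar x_g+r_g=1+\Phi_g+e'_g,\qquad \max_g(e'_g)_+=o(\sigma),\qquad\|e'\|=o(\sigma).\tag{10}$$
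Since $\Phi_g\le0$, equations (8) and (10) give the hypothesis of Lemma 5.1 with $e=(e')_++e''$.

If $p_g>0$, then $\Phi_g=0$. For such a good with $g\le T$, Lemma 5.1(b) gives
$$z_g\le2r_g+|e'_g|+e''_g+Y_g.$$
The norm bounds above complete the proof. ∎

### 6.3 Selling the Leftovers

Let $Z$ be the set of unassigned goods $g\le T$ with $p_g>0$. This set may be large. Nevertheless, giving it away makes few bundles newly affordable, at any budget.

**Lemma 6.4.** *With probability $1-O(1/K)$ over the joint run, every $b\ge0$ satisfies*
$$\Pr_{S\sim\mathcal D}\big[p(S\setminus Z)\le b<p(S)\big]\le2\varepsilon.$$

*Proof.* Draw $S$ independently of the run. At step $g$, reveal both the fate of good $g$ and whether $g\in S$. Put $\tilde z_g=z_g\mathbf 1[g\le T,\ p_g>0]$, which is determined before step $g$. Given the past, $g\in S\setminus Z$ with probability $q_g(1-\tilde z_g)$.

By the chain rule and convexity of relative entropy, and by Lemma 6.3,
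$$\mathrm{KL}\big(\mathrm{law}(S\setminus Z)\,\big\|\,\mathcal D\big)\le\mathbb E\sum_g\frac{q_g\tilde z_g^2}{1-q_g}=O(K^{-6}).$$
By Pinsker's inequality, the two laws are within $O(K^{-3})$ in total variation.

For $j=1,\dots,K$, let $t_j$ be the least number with $\Pr[p(S)\le t_j]\ge j/K$. Define
$$\xi_j=\Pr_S[p(S\setminus Z)<t_j]-\Pr_S[p(S)<t_j].$$
Then $\xi_j\ge0$ and $\mathbb E\xi_j=O(K^{-3})$. By Markov's inequality, $\sum_j\xi_j\le\varepsilon$ with probability $1-O(1/K)$.

Assume this event. If $b\ge t_K$, the probability in the lemma is zero. Otherwise, take the least $j$ with $t_j>b$. Then
$$\Pr_S[p(S)\le b]\ge(j-1)\varepsilon,\qquad\Pr_S[p(S\setminus Z)\le b]\le j\varepsilon+\xi_j.$$
Subtracting proves the claim. ∎

We can now prove the main theorem.

*Proof of Theorem 3.1.* First suppose that the plans are evaluated exactly. With probability $1-O(1/K)$, the conclusions of Lemmas 5.1(a) and 6.4 both hold. Step 4 of Algorithm 1 allocates all remaining goods at price $0$, so every good is allocated.

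Regular and exceptional players can afford their bundles by Lemma 6.1(c). The marginal player, if there is one, won a bundle of price at most $b^*<(1+\eta)b_i$. Once her most expensive good is free, her bundle costs at most $(1-1/k)(1+\eta)b_i\le b_i$.

At the prices $p$, every loss is at most $2\varepsilon+O(\zeta)$. Making $Z$ free adds at most $2\varepsilon$. Making one more good free adds at most $\lambda$. Extra goods do not hurt player 1, by monotonicity. Hence every loss, under the true distribution, is at most
$$4\varepsilon+\lambda+O(\zeta)\le5\varepsilon\le5n^{-0.01}.$$
This proves existence.

It remains to implement the plans. One value query evaluates $f_i$ on a given bundle. For each non-idle player, draw $O((k+\ln n)/\zeta^2)$ bundles $S'$ from her base distribution, once and for all. If she has taken $B\subseteq\{1,\dots,g\}$, estimate her current value by the average of $f_i\big(B\cup(S'\setminus\{1,\dots,g\})\big)$. With probability $1-1/n$, these estimates are within $\zeta$ for all players and all of the fewer than $2^{k+1}$ histories. Only the estimates actually used require queries.

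Let the alarm fire when the estimated height is below $3\rho/2$. This is a valid alarm, so the analysis above applies to it when bids are exact. Since $\bar h\ge\rho$, bids computed from the estimates have error $O(\zeta/\rho)$. The run with estimated bids is therefore within
$$O(nk\zeta/\rho)=O(K^{20}/n)$$
of the exact run in total variation. The total failure probability is $O(1/K)$, and the numbers of samples and queries are polynomial in $n$ and $k$. ∎

## 7 Lower Bounds

Small inclusion probabilities alone do not suffice for existence.

**Proposition 7.1.** *Fix $n\ge2$, any distinct budgets, and $\delta>0$. There are monotone valuations and a non-product distribution, including each good with probability at most $\delta$, such that every market-clearing outcome gives some player loss at least $1-\delta$.*

*Proof.* Let the goods be the points of a projective plane of order $r$, and let $\mathcal D$ be uniform on its lines. Each good is included with probability at most $1/r$. Every player has value $1$ for bundles that contain a line, and $0$ for the others.

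Any two lines meet, so player 1 or player 2 has value $0$. Market clearing gives $p(G)\le nb_1$. By Markov's inequality, a random line costs more than $b_2$ with probability at most $nb_1/(rb_2)$. Take $r$ large. ∎

The value queries in Theorem 3.1 are also necessary. In the markets below, for $n\ge n_0$, a good market-clearing outcome exists but samples do not reveal it.

**Theorem 7.2.** *Fix $n\ge2$ and $d\ge1$, and let $k$ be a sufficiently large multiple of $n$. Let all rates be $1/n$, and let $b_1-b_n\le b_n/(nk)$. Consider any randomized learner that sees at most $k^d$ samples, makes no queries, and outputs a market-clearing outcome. Then there are monotone valuations on which $\mathbb E\max_iL_i\ge1/2000$.*

*Proof.* Here $o(1)$ refers to $k\to\infty$. We use a consequence of Feige's inequality stated by Babichenko et al. (2024, Lemma 1 of arXiv:2312.01874): a nonnegative weighted sum of independent Bernoulli$(q)$ variables is at most its mean with probability at least $0.14(1-q)$.

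**Many bundles are affordable.** In a market-clearing outcome, $p(G)\le nb_n+b_n/k$. If every good costs less than $b_n/k$, then everyone can afford every bundle. Otherwise, the goods other than the most expensive one cost at most $nb_n$ in total. Conditioning on the absence of that good gives
$$\Pr[p(S)\le b_n]\ge0.14(1-1/n)^2\ge0.035.\tag{11}$$

**The valuations.** Put $\ell=k/n$, $w=\lfloor\ell^{1/3}\rfloor$ and $\pi=1/\binom\ell w$. For each player independently, make each $w$-subset of $G$ a *key* independently with probability $\pi$. A player's value is $1$ if her bundle contains one of her keys, and $0$ otherwise.

With probability $1-o(1)$, the following hold.

- All samples have size $\ell\pm\ell^{0.6}$.
- Any two samples share between $\ell/(2n)$ and $0.6\ell$ goods.
- No key lies in two samples. Given the previous item, the expected number of such keys is at most $nk^{2d}\,0.6^w$.

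Condition on these events, on the samples and their values, and on the learner's coins. The outcome is now fixed. The keys inside different samples are independent. Subsets that lie in no sample are still keys independently with probability $\pi$.

**Some player probably has value zero.** Say that $i$ *copies* a sample $S_j$ if $|A_i\cap S_j|>\ell(1-1/w)$. At most one player copies a sample. Otherwise, since bundles are disjoint, the two copied samples (possibly equal) would share at most $2(\ell/w+\ell^{0.6})<\ell/(2n)$ goods. By averaging, some player $i$ copies no sample and has $|A_i|\le\ell(1+1/w)$.

Each sample has $(1+o(1))/\pi$ subsets of size $w$ that lie in no other sample. A sample of value $0$ contains no key. For a sample $S_j$ of value $1$, the conditional probability that $A_i\cap S_j$ contains a key of $i$ is at most
$$\frac{(|A_i\cap S_j|/\ell)^w}{1-1/e-o(1)}.$$
At most one sample meets $A_i$ in more than $0.9\ell$ goods. It contributes at most $0.59$, and all the others together contribute $o(1)$.

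Independently, $A_i$ contains no key outside the samples with probability at least $e^{-e}-o(1)$. Hence $v_i(A_i)=0$ with probability at least $1/40$.

**Fresh bundles tempt her.** With probability $1-o(1)$, a fresh bundle $S$ has size $\ell\pm\ell^{0.6}$ and meets $A_i$ and every sample in at most $0.6\ell$ goods. It then has $(1-o(1))/\pi$ subsets of size $w$ that lie neither in $A_i$ nor in a sample. One of these is a key of $i$ with probability at least $0.6$, independently of the event $v_i(A_i)=0$.

Together with (11), this gives
$$\mathbb EL_i\ge\tfrac1{40}\cdot0.6\cdot0.035-o(1)=0.000525-o(1).$$
Removing the conditioning loses only $o(1)$. So some fixed choice of keys gives $\mathbb E\max_iL_i\ge1/2000$. ∎

## 8 Conclusions and Future Work

For many players and sparse product distributions, the playerwise PAC relaxation restores exact market clearing for all monotone valuations. The error is independent of the number of goods. In this setting samples are enough to compute the prices, up to the final markdown, while finding the allocation requires queries in general.

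Three questions remain. The first is whether the theorem holds for the stronger loss of Viswanathan et al. (2020), which counts a bundle whenever any player is tempted. The second is the correct rate, since we have not optimized the exponent $0.01$. The third is whether suitable prices can be found in polynomial time.
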